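# A Sharp Bound on the Number of Cycles in Decomposition with One Tame Submodel

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider two convex submodels linked by $n$ bounded variables. One submodel is known to the coordinator and may be arbitrary. The other is Lipschitz and has a known semialgebraic, or more generally o-minimal, form with $D$ unknown real coefficients. It reports only exact values and subgradients.

We prove that $D\log_2\log_2(1/\varepsilon)+C$ cycles suffice to reduce the gap of the master problem to $\varepsilon$. The constant $C$ depends on $n$ and on the form of the unknown submodel. It does not depend on the numerical data, on $\varepsilon$, or on the known submodel. The coefficient $D$ is best possible, even for $n=1$ and for randomized rules. The result concerns the number of cycles only: $C$ is very large, and computation between cycles is unrestricted.

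## 1. Introduction

The method of Dantzig and Wolfe (Dantzig61a) solves a linked model by cycles of prices and proposals. Its familiar defect is that the last digits of accuracy cost many cycles. Nurminski (Nurminski82a) proposed to approximate only one of two submodels by cutting planes (Kelley60a) and to keep the other exact in the master problem. He proved convergence, and finite termination for piecewise linear problems with a unique solution. In his experiments the number of cycles depended strongly on which submodel was approximated. He left the analysis of this number open.

We ask how many cycles this scheme needs under the best rule for choosing the next query. For a general convex submodel the answer is of order $n\log(1/\varepsilon)$ (Nemirovski83a).

Faster convergence is known under regularity conditions on the objective. There are superlinear methods in one variable (Lemarechal82a), for the serious steps of a bundle method (Mifflin05a), and for sharp problems with known optimal value (Charisopoulos22a). Others use higher derivatives (Lewis19a, Gebken26a). These rates are asymptotic, with constants depending on the conditioning of the solution. Uniform bounds of order $\log\log(1/\varepsilon)$ are known for root finding when all coefficients are given (Renegar87a).

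A submodel is usually a mathematical program of known form, of which only some coefficients are hidden. We show that, for a Lipschitz submodel of tame form with $D$ hidden coefficients, the worst-case number of cycles is

$$D\log_2\log_2(1/\varepsilon)+O(1).$$

Theorem 1 gives the upper bound for every such form and every known convex partner. Theorem 2 gives a form which attains it. No smoothness, growth or uniqueness condition is imposed. The number of linking variables enters only the additive constant, and the partner does not enter at all.

For analytic families the coefficients can be identified from a few generic queries (Sontag02a). That fails here, since most answers may be unaffected by small changes in the coefficients. We show that a bounded number of queries either solves the problem or locates a segment containing an informative point. One bisection over scales then finds such a point.

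Some notation is needed. We write $xy$ for the inner product, $\|\cdot\|$ for the maximum norm, and $\log$ for the binary logarithm. In Sections 2–4, *bounded* and $O(\cdot)$ refer to constants depending only on the family in assumption (A1) below, which includes the dimension $n$.

## 2. Formulation of the problem

Let the submodels have optimal values

$$f_A(x)=\min\{c_A(z_A):G_A(z_A,x)\le0\},\qquad f_B(x)=\min\{c_B(z_B):G_B(z_B,x)\le0\}.$$

After scaling the linking variables to $X=[0,1]^n$, the problem is

$$\min_{x\in X}\{f_A(x)+f_B(x)\}.\tag{1}$$

Decomposition by prices has the same form, with conjugate functions and a box of prices.

Fix an o-minimal structure on the real field, and call its sets and functions *definable*, or *tame*. The reader may take this to mean semialgebraic, which covers optimal values of linear, quadratic and semidefinite programs. Exponentials and logarithms may also be allowed (Wilkie96a). We assume the following.

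**(A1)** $f_A=f_\theta$ for some $\theta\in\Theta\subset R^m$, and $(\theta,x)\mapsto f_\theta(x)$ is definable on $\Theta\times X$. The coordinator knows this family and all but $D$ coordinates of $\theta$.

**(A2)** Every $f_\theta$ is convex on $X$, has Lipschitz constant 1, and satisfies $|f_\theta|\le1$.

**(A3)** $f_B:X\to R\cup\{+\infty\}$ is closed, proper, convex and known to the coordinator. It need not be definable.

In one *cycle* the coordinator sends a point $y\in X$. It receives $f_\theta(y)$ and a subgradient $s_y$ of $\ell_1$-norm at most 1. The answers on a finite set $Y$ give the approximation and the master problem

$$f_\theta^Y(x)=\max_{y\in Y}\{f_\theta(y)+s_y(x-y)\},\qquad \min_{x\in X}\{f_\theta^Y(x)+f_B(x)\}.\tag{P}$$

The *gap* is $\min_Y(f_\theta+f_B)$ minus the optimal value of (P). If it is at most $\varepsilon$, the best queried point is $\varepsilon$-optimal.

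It is convenient to replace $f_B$ by

$$g(x)=\min_{z\in X}\{f_B(z)+\|x-z\|\},\qquad F_\theta=f_\theta+g.$$

The function $g$ is convex and 1-Lipschitz, and $g\le f_B$. If $z(x)$ attains the minimum defining $g(x)$, then

$$f_\theta(z(x))+f_B(z(x))\le F_\theta(x).\tag{2}$$

We use four standard facts about a fixed definable family (Dries98a, Chapters 3–5).

**(F1)** Its members, if they are subsets of the line, are unions of a bounded number of points and intervals.

**(F2)** Suppose its members are plane sets with finite vertical sections. For each member, the horizontal axis splits into a bounded number of points and open intervals. Over each interval the member consists of the graphs of finitely many disjoint, continuous, monotone functions.

**(F3)** Dimension is definable in families. Nonempty sets of dimension zero are finite. If a definable function on $V$ has infinitely many level sets of dimension $r$, then $\dim V>r$.

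**(F4)** The family has finite Vapnik–Chervonenkis (VC) dimension. It therefore has polynomially many traces on a finite set, as a function of the size of that set.

## 3. Conceptual framework of the algorithm

The coordinator keeps a set $V\subset\Theta$ containing the true parameter. It is defined by the known coordinates and by at most $D$ equations $f_\theta(x)=v$. All such sets belong to one definable family.

**Definition.** A number $v$ is *listed* at $x$ if

$$\dim\{\theta\in V:f_\theta(x)=v\}=\dim V.$$

The set of listed values is denoted by $\Lambda(x)$.

By (F3) and (F1), $|\Lambda(x)|\le c$ for a bounded integer $c\ge1$. Adding an unlisted answer to the equations of $V$ lowers its dimension. Measuring progress by such a rank is a standard device in learning theory (Littlestone88a, Chase19a).

Put $q=(n+1)^2$ and fix a tolerance $0<\eta\le1/q$. The first lemma says when an unlisted value can be found quickly.

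**Lemma 1.** The part of any line of $R^{n+1}$ lying in $X\times[-1,2]$ can be divided into a bounded number of intervals, called *pieces*, with the following property. Suppose that $\theta\in V$ and that two given points $(x,v)$, $(x',v')$ of one piece satisfy

$$f_\theta(x)\le v,\qquad f_\theta(x')>v'+\eta.\tag{3}$$

Then an unlisted value of $f_\theta$ can be found in $\log\log(1/\eta)+O(1)$ cycles. The pieces do not depend on $\theta$, and may be single points.

**Proof.** Parametrize the segment affinely as $(x(u),v(u))$, $0\le u\le1$, and put

$$h(u)=f_\theta(x(u))-v(u).$$

This function is convex and 4-Lipschitz. Its listed values are the elements of $\Lambda(x(u))-v(u)$.

By (F1) and (F2), divide $[0,1]$ into a bounded number of points and open intervals with two properties. On each open interval the listed values are at most $c$ continuous monotone functions $\psi_j$. The sign of each $\psi_j-i\eta/(c+1)$, $0\le i\le c+1$, is constant there. These are the pieces.

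Condition (3) cannot hold in a one-point piece, so let $I$ be an open one. The levels $i\eta/(c+1)$ bound $c+1$ open bands, and one of these bands is missed by all the $\psi_j$. Let $\mu$ be its middle level and let $\omega=\eta/(2c+2)$. Then on $I$

$$\omega\le|\psi_j-\mu|\le4.\tag{4}$$

Call an interval in $I$ *steady* if, for every $j$, the ratio of any two values of $|\psi_j-\mu|$ on it is at most $1+1/(c+2)$. Define

$$R(u)=\sup\{r:[u-r,u+r]\text{ is steady}\},\qquad \rho(u)=\max\{R(u),\omega\}.$$

Subintervals of steady intervals are steady, so $\rho$ is 1-Lipschitz. We claim that

$$\int_I\frac{du}{\rho(u)}=O(\log(1/\eta)).\tag{5}$$

By (4) and monotonicity, a set $Q$ of $O(\log(1/\eta))$ points cuts $I$ into steady intervals. The sets

$$E_k=\{u:2^k\omega\le\rho(u)<2^{k+1}\omega\},\qquad 0\le k\le\log(1/\omega),$$

cover $I$. By (F1), each consists of a bounded number of intervals. A closed interval of length $2^{k+2}\omega$ inside $E_k$ must meet $Q$, since otherwise $R\ge2^{k+1}\omega$ at its midpoint. Hence $E_k$ has length at most $2^{k+2}\omega(|Q\cap E_k|+O(1))$. Summing over $k$ gives (5).

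Let $u_0,u_1$ correspond to the points in (3), and assume $u_0<u_1$ by symmetry. Since $h(u_0)<\mu<h(u_1)$, there is a unique $u^*$ between them with $h(u^*)=\mu$.

Form a grid from $u_0$ to $u_1$ by steps $u\mapsto u+\rho(u)/(c+6)$, shortening the last step if necessary. Each full step contributes at least $1/(2c+12)$ to (5), so the grid has $O(\log(1/\eta))$ points. Bisection on this grid finds neighbours $a<b$ with $h(a)\le\mu<h(b)$ in $\log\log(1/\eta)+O(1)$ cycles.

Put $\Delta=b-a$. Then $u^*\in[a,b)$ and $\rho(u^*)\ge(c+5)\Delta$. Query those of the points $b_i=b+i\Delta$, $0\le i\le c$, which lie in $I$.

If $\rho(u^*)=\omega$, then $|h(b)-\mu|\le4\Delta<\omega$. By (4), the value at $b$ is unlisted.

Otherwise $R(u^*)\ge(c+5)\Delta$, so all the $b_i$ lie in one steady interval. By convexity, $(h(u)-\mu)/(u-u^*)$ is positive and nondecreasing for $u>u^*$. Therefore

$$\frac{h(b_{i+1})-\mu}{h(b_i)-\mu}\ge\frac{b_{i+1}-u^*}{b_i-u^*}\ge1+\frac1{c+1}\qquad(0\le i<c).$$

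No two of these $c+1$ values can come from the same $\psi_j$. One of them is unlisted. ∎

Fix such a division for every line.

**Definition.** A finite set $Y\subset X$ *exposes* $\theta\in V$ if either of the following holds:

- $f_\theta$ has an unlisted value on $Y$;
- (3) holds for two points of one piece with $x,x'\in Y$.

Exposure depends only on which of the equations $f_\theta(x)=v$, with $x\in Y$ and $v\in\Lambda(x)$, hold. The coordinator can thus recognize it after querying $Y$. A larger set also exposes $\theta$.

The algorithm has the following structure. Its test set is constructed in Section 4.

```
BEGIN DECOMPOSITION ALGORITHM
    Let V consist of the parameters with the known coordinates.
    Repeat
        Query the test set Y given by Lemma 3 for V and X.
        If Y does not expose the true parameter
            Take the point x of Y with the least value of F.
            Query z(x) and STOP.
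        Otherwise
            Obtain an unlisted value, from Y or by Lemma 1.
            Add this equation to the definition of V.
END DECOMPOSITION ALGORITHM
```

## 4. Construction of the test set

We use three classical results.

- **Ramsey's theorem** (Ramsey30a). Given $r$, $k$ and $l$, every $k$-colouring of the $r$-subsets of a sufficiently large finite set is constant on the $r$-subsets of some $l$-element set.
- **Tverberg's theorem** (Tverberg66a). Any $(N+1)(r-1)+1$ points of $R^N$, with repetitions allowed, can be divided into $r$ groups whose convex hulls have a common point.
- **The net theorem** (Haussler87a). Suppose a family of subsets of a finite probability space has VC dimension at most $\nu$, and every member has measure at least $1/L$. Then some set whose size is bounded in terms of $\nu$ and $L$ meets every member.

Ramsey arguments for Tverberg configurations appear in (Bukh17a, Por18a). The combination of duality and nets in Step 2 below follows the pattern of (Alon92a).

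For every set of at most $q$ points in $R^{n+1}$, fix a description of its convex hull by a bounded number of closed halfspaces. Call their boundaries the *walls* of the set. A line is *generated* by a tuple of points if it is an intersection of $n$ walls of subsets of the tuple. A tuple of $q-1$ points generates a bounded number of lines. We number them in a way that depends only on the tuple.

**Lemma 2.** For any $p_1,\dots,p_q\in R^{n+1}$ there is a point $w(p_1,\dots,p_q)$ in their convex hull with the following property. For every $i$, it lies on a line generated by the tuple with $p_i$ removed.

**Proof.** Since $q=(n+2)n+1$, Tverberg's theorem gives $n+1$ groups whose hulls have a common point. Start at that point, with $R^{n+1}$ as the current flat.

Move along a ray in the current flat until it is about to leave one of the remaining hulls. At that point the ray crosses a wall of this group transversally. Intersect the flat with this wall and discard the group. The point is still in all remaining hulls, and the dimension of the flat has fallen by one.

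After $n+1$ steps the flat is a single point $w$, which lies in the last hull. It is the intersection of $n+1$ independent walls, one from each group. Omitting the wall of the group containing $p_i$ leaves the required line. ∎

**Lemma 3.** Let $X'$ be obtained from $X$ by fixing the last $n-d$ coordinates. There is a set $Y\subset X'$ of bounded size such that, for every $\theta\in V$ not exposed by $Y$ and every admissible choice of subgradients,

$$\min_YF_\theta-\min_{X'}(f_\theta^Y+g)=O\big(\eta^{4^{-d}}\big).\tag{6}$$

The set $Y$ depends on $V$, $\eta$, $g$ and $X'$, but not on $\theta$.

**Proof.** We use induction on $d$. For $d=0$ take $Y=X'$.

Let $d\ge1$, and put $\kappa=\eta^{4^{-d}}$ and $\sigma=\kappa^2$. Let $X_t$ be the part of $X'$ with $x_d=t$, and let $Y_t$ be its test set. The inductive bound (6) for these sets is a number $\delta=O(\sigma^2)$. Also $\eta\le\sigma^2$.

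The function

$$\varphi_\theta(t)=\min_{X_t}F_\theta$$

is convex and 2-Lipschitz on $[0,1]$. Denote its minimum by $\varphi_\theta^*$. Let $\Gamma$ be the set of multiples of $\sigma$ in $[0,1]$, and let $t_\theta$ minimize $\varphi_\theta$ on $\Gamma$. Then $\varphi_\theta(t_\theta)\le\varphi_\theta^*+2\sigma$.

Define the sets of bounded size

$$P_t=\{(x,v):x\in Y_t,\ v\in\Lambda(x)\},$$

and number the elements of each. For $S\subset\Gamma$, let $Y(S)\subset X'$ consist of

- the sets $Y_t$ for $t\in S$;
- the $x$-components of all points $w(p_1,\dots,p_q)$ with $p_i\in\bigcup_{t\in S}P_t$.

Put $K=2+(6\delta+2q\eta)/\sigma^2$, a bounded number. We say that $S$ *settles* $\theta$ if $Y(S)$ exposes $\theta$, or if

$$\varphi_\theta(t)\le\varphi_\theta^*+K\sigma\quad\text{for some }t\in S.\tag{7}$$

*Step 1. There is a bounded $L$ such that, among any $\theta_1,\dots,\theta_L\in V$, some $\theta_k$ is settled by $\{t_{\theta_l}:l\ne k\}$.*

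Suppose not, and write $f_k,\varphi_k,t_k$ for the objects belonging to $\theta_k$. The $t_k$ are distinct, since otherwise (7) holds. Order them increasingly. By convexity and the choice of $t_k$, the function $\varphi_k$ is nonincreasing to the left of any $t_l<t_k$. It is nondecreasing to the right of any $t_l>t_k$.

For $k\ne l$, the set $Y_{t_l}$ does not expose $\theta_k$. By induction, some point $(x,v)\in P_{t_l}$ satisfies

$$v=f_k(x),\qquad\varphi_k(t_l)\le v+g(x)\le\varphi_k(t_l)+\delta.$$

Colour the pair $k<l$ by the number of this point and the number of the corresponding point with $k$ and $l$ exchanged. Ramsey's theorem gives a long subsequence on which the colour is constant.

Set aside the first and last indices of this subsequence. Each remaining index $l$ then has two points $p_l^+,p_l^-\in P_{t_l}$. Denote the values of $v+g(x)$ at these points by $a_l$ and $b_l$. For all $k$ in the subsequence,

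$$\begin{aligned}
&p_l^+\in\operatorname{graph}f_k,&&\varphi_k(t_l)\le a_l\le\varphi_k(t_l)+\delta&&(k<l),\\
&p_l^-\in\operatorname{graph}f_k,&&\varphi_k(t_l)\le b_l\le\varphi_k(t_l)+\delta&&(k>l).
\end{aligned}\tag{8}$$

Taking for $k$ the two indices set aside, we get

$$a_l\le a_{l'}+\delta,\qquad b_{l'}\le b_l+\delta\qquad(l<l').\tag{9}$$

For a set $T$ of $q$ remaining indices, let $w^\pm(T)$ be the point of Lemma 2 for the tuple $(p_l^\pm)_{l\in T}$, taken in increasing order. Let $e$ be the vertical unit vector. Colour $T$ by recording the following, for each sign and each $i=1,\dots,q$:

- the number of a line through $w^\pm(T)$ generated by the tuple without its $i$-th point;
- for each $j=0,\dots,q-1$, the number of the piece containing $w^\pm(T)+j\eta e$ on that line shifted by $j\eta e$.

There is a bounded number of colours. For a large enough bounded $L$, Ramsey's theorem leaves $2q+2$ indices on which the colour is constant. Renumber them $1,\dots,2q+2$. They have the following property.

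> If $T$ and $T'$ differ only in their $i$-th smallest element, then $w^\pm(T)+j\eta e$ and $w^\pm(T')+j\eta e$ lie in the same piece of the same line.

Let $k$ be $q+1$ or $q+2$. We move a set of $q$ indices across $k$, one index at a time. Put

$$T_i=\{k-q,\dots,k-q+i-1\}\cup\{k+i+1,\dots,k+q\},\qquad 0\le i\le q.$$

The sets $T_{i-1}$ and $T_i$ differ only in their $i$-th smallest element, and none of the sets contains $k$. Thus the $x$-components of all the $w^+(T_i)$ belong to a set which does not expose $\theta_k$.

All indices in $T_0$ exceed $k$. By (8) and convexity, $w^+(T_0)\in\operatorname{epi}f_k$. Suppose that $w^+(T_{i-1})+(i-1)\eta e\in\operatorname{epi}f_k$. The point $w^+(T_i)+(i-1)\eta e$ is in the same piece, and (3) does not hold for this pair. Hence $w^+(T_i)+i\eta e\in\operatorname{epi}f_k$.

After $q$ steps we find that $(x,v)=w^+(T_q)$ satisfies $f_k(x)\le v+q\eta$. This point is in the hull of $p_{k-q}^+,\dots,p_{k-1}^+$. Therefore $x_d\le t_{k-1}$. Convexity of $g$ and (9) also give $v+g(x)\le a_{k-1}+\delta$. It follows that

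$$\varphi_k(t_{k-1})\le\varphi_k(x_d)\le f_k(x)+g(x)\le a_{k-1}+\delta+q\eta.\tag{10}$$

Now use the points $p_l^-$ and pass from $T_q$ to $T_0$. The same argument gives

$$\varphi_k(t_{k+1})\le b_{k+1}+\delta+q\eta.\tag{11}$$

Put $l=q+1$. Apply (10) with $k=l+1$ and (11) with $k=l$. Together with (8), they give

$$b_l\le a_l+2\delta+q\eta,\qquad a_{l+1}\le b_{l+1}+2\delta+q\eta.$$

By (9), $a_{l+1}\le a_l+5\delta+2q\eta$. By (8),

$$\varphi_1(t_{l+1})-\varphi_1(t_l)\le6\delta+2q\eta.$$

Since $t_1<t_l$ and $t_{l+1}-t_l\ge\sigma$, convexity implies

$$\varphi_1(t_l)\le\varphi_1(t_1)+(6\delta+2q\eta)/\sigma\le\varphi_1^*+K\sigma.$$

So $\theta_1$ satisfies (7) at $t_l$. This contradiction completes Step 1.

*Step 2. A bounded number of sets $S$, each with fewer than $L$ elements, settle all of $V$.*

Let $\mathcal S$ be the finite collection of subsets of $\Gamma$ with fewer than $L$ elements. Let $\mathcal S_\theta$ consist of those which settle $\theta$. There are finitely many distinct collections $\mathcal S_\theta$. Choose a representative parameter for each.

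Draw $\theta_1,\dots,\theta_L$ independently from any distribution on the representatives. By Step 1 and symmetry, $\theta_L$ is settled by $\{t_{\theta_1},\dots,t_{\theta_{L-1}}\}$ with probability at least $1/L$. Hence some fixed $S\in\mathcal S$ settles a set of representatives of mass at least $1/L$. By the minimax theorem for finite games, there is a distribution on $\mathcal S$ giving every $\mathcal S_\theta$ mass at least $1/L$.

The family $\{\mathcal S_\theta\}$ has bounded VC dimension. To see this, fix $r$ members of $\mathcal S$. Which of them settle $\theta$ is determined by two things:

- the truth values of $O(r)$ fixed equations $f_\theta(x)=v$;
- the intersection of the interval $\{t:\varphi_\theta(t)\le\varphi_\theta^*+K\sigma\}$ with $O(r)$ fixed points.

By (F4) there are $O(r^{O(1)})$ possibilities. This is less than $2^r$ once $r$ exceeds a bounded number. The net theorem completes Step 2.

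*Step 3. The estimate (6).*

Let $Y$ be the union of the sets $Y(S)$ for the sets $S$ from Step 2. Add the sets $Y_{t\pm\kappa}$ for all their elements $t$, whenever $t\pm\kappa\in[0,1]$. The size of $Y$ is bounded.

Suppose that $Y$ does not expose $\theta$. Then one of these elements $t$ satisfies (7), and so

$$\min_YF_\theta\le\varphi_\theta^*+K\sigma+\delta.$$

The function $\chi(u)=\min_{X_u}(f_\theta^Y+g)$ is convex, 2-Lipschitz, and at most $\varphi_\theta$. By induction, $\chi\ge\varphi_\theta^*-\delta$ at $t$ and at those of $t\pm\kappa$ which lie in $[0,1]$.

For $|u-t|\le\kappa$ we therefore have $\chi(u)\ge\varphi_\theta^*-\delta-2\kappa$. For $|u-t|>\kappa$, convexity and $\chi(t)\le\varphi_\theta^*+K\sigma$ give

$$\chi(u)\ge\varphi_\theta^*-\delta-(K\sigma+\delta)/\kappa.$$

Since $\sigma=\kappa^2$ and $\delta=O(\kappa^4)$, the left side of (6) is $O(\kappa)$. ∎

**Theorem 1.** Assume (A1)–(A3). There is a constant $C$, depending only on the family in (A1), with the following property. For every $0<\varepsilon\le1/2$, a deterministic rule reduces the gap of (P) to at most $\varepsilon$ within

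$$D\log\log(1/\varepsilon)+C$$

cycles. If the submodel returns values only, the same rule finds an $\varepsilon$-optimal point of (1) within the same number of cycles.

**Proof.** Take $\eta=(\varepsilon/C_1)^{4^n}$. Choose the bounded constant $C_1$ so that $\eta\le1/q$ and the right side of (6) is at most $\varepsilon$ for $d=n$. Then

$$\log\log(1/\eta)=\log\log(1/\varepsilon)+O(1).$$

Run the algorithm of Section 3. Every pass which does not stop lowers $\dim V$, and initially $\dim V\le D$. When $\dim V=0$, all values of all members of $V$ are listed. By Lemma 1, no parameter is then exposed.

There are thus at most $D+1$ test sets, each of bounded size, and at most $D$ searches by Lemma 1. This gives the stated count.

At termination, (6) and (2) show that

$$f_\theta(z(x))+f_B(z(x))\le\min_X(f_\theta^Y+g)+\varepsilon.$$

The minimum on the right is at most the value of (P), because $g\le f_B$. So the gap is at most $\varepsilon$. The choice of queries never uses subgradients, which proves the last assertion. ∎

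If cycles are expensive, several queries may be sent together.

**Corollary.** Under (A1)–(A3), and for $0<\varepsilon\le1/2$, a gap of at most $\varepsilon$ is reached in $D+1$ cycles if each cycle may contain $O(\log(1/\varepsilon))$ queries.

**Proof.** There is a bounded number of assignments of listed values to the test set $Y$. For each assignment which produces (3), fix one such pair of points. The search of Lemma 1 for that pair can ask for only $O(\log(1/\varepsilon))$ different points.

Send all these points together with $Y$ and all $z(x)$, $x\in Y$. Each pass of the algorithm then takes one cycle. ∎

## 5. Examples

### 5.1. A submodel attaining the bound

**Theorem 2.** For each $D\ge1$ there is a semialgebraic family satisfying (A1) and (A2), with $n=1$ and $D$ unknown parameters, whose members are piecewise linear-quadratic. For each $0<\varepsilon\le1/2$ there is a linear $f_B$ such that, in the worst case:

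(i) every deterministic rule finding an $\varepsilon$-optimal point needs at least $D\log\log(1/\varepsilon)-D\log(40D)$ cycles;

(ii) every randomized rule which succeeds with probability at least $1/2$ needs at least $(D-o(1))\log\log(1/\varepsilon)$ cycles, as $\varepsilon\to0$ with $D$ fixed.

Both statements hold even if each answer reveals the germ of $f_A$ at the query point.

**Proof.** For $0\le\tau\le1$ put

$$\gamma_\tau(x)=\max_{\tau\le u\le1}(2ux-u^2).$$

Starting with $h_\emptyset=0$, define for $\tau_i\in(0,1]$

$$h_{\tau_1,\dots,\tau_j}(x)=\max\Big\{\gamma_{\tau_1}(x),\ \frac{\tau_1^2}{8}\,h_{\tau_2,\dots,\tau_j}\Big(\frac{4x}{\tau_1}-1\Big)\Big\}.\tag{12}$$

By induction these functions are convex, nondecreasing, 2-Lipschitz and piecewise linear-quadratic, and they vanish for $x\le0$. The second term in (12) lies between $0$ and $\tau_1\max\{x-\tau_1/4,0\}$. Hence

$$h_{\tau_1,\dots,\tau_j}=0\ \text{ for }x<\tau_1/4,\qquad h_{\tau_1,\dots,\tau_j}=\gamma_0\ \text{ for }x>\tau_1.\tag{13}$$

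Let $x^*(\tau_1,\dots,\tau_j)$ be the largest zero. Then $x^*(\tau_1)=\tau_1/2$, and for $j>1$

$$x^*(\tau_1,\dots,\tau_j)=\frac{\tau_1}{4}\big(1+x^*(\tau_2,\dots,\tau_j)\big)\in[\tau_1/4,\tau_1/2).$$

The right derivative at this zero is $2\tau_j\prod_{i<j}(\tau_i/2)$.

Take $f_\theta=h_\theta/2$ on $[0,1]$, with $\theta=(\tau_1,\dots,\tau_D)$. Let $r\ge0$ be the largest integer with $20D\,2^r<\log(1/\varepsilon)$. If there is none, (i) is trivial. Put $M=2^{r+1}$, and consider the $M^D$ instances with all $\tau_i\in\{8^{-1},\dots,8^{-M}\}$.

Let $f_B(x)=-\beta x$, where $\beta=16^{-MD}/4$. The right derivative of $f_\theta$ at $x^*$ is at least $2\beta$. Thus $x^*$ solves (1), and the error at $x$ is at least $\beta|x-x^*|$.

Comparing two instances at their first different coordinate shows that their solutions are at least $2\cdot32^{-MD}$ apart. Since

$$\varepsilon<2^{-10MD}\le\beta\,32^{-MD},$$

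no point is $\varepsilon$-optimal for two instances.

For (i), an adversary fixes $\tau_1,\dots,\tau_D$ in turn. Suppose that $\tau_1,\dots,\tau_{i-1}$ are fixed. The changes of variable in (12) turn a query into a point $y$, and the germ of $h_{\tau_i,\dots,\tau_D}$ at $y$ determines the answer.

The intervals $[\tau/4,\tau]$ for the $M$ candidate values of $\tau_i$ are disjoint. By (13), all candidates whose intervals lie on the same side of $y$ give the same answer, whatever the later parameters are. From $N$ candidates the adversary can therefore keep at least $\lfloor N/2\rfloor$.

After $r$ queries at least two candidates remain. If $i<D$, the adversary fixes one of them and passes to the next parameter. After $Dr$ queries two instances are still consistent with all answers. Finally, $r\ge\log\log(1/\varepsilon)-\log(40D)$ by the choice of $r$. This proves (i).

For (ii), first take a deterministic rule using $T$ cycles. Whenever a query falls in the interval of the first unrevealed $\tau_i$, reveal that parameter and examine the same query at the next level. The revealed value is determined by the query point.

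A run is then specified by at most one bit per cycle and by the cycles at which the parameters are revealed. There are at most $2^T(T+1)^D$ runs, and each solves at most one instance. Averaging over the random choices of a randomized rule gives

$$2^T(T+1)^D\ge M^D/2.$$

Hence $T\ge(D-o(1))\log M$, which is (ii). ∎

### 5.2. The choice of the submodel and of the rule

Suppose that $A$ is tame and $B$ is an arbitrary Lipschitz convex submodel. If $B$ coordinates and $A$ is approximated, Theorem 1 applies. If $A$ coordinates and $B$ is approximated, order $n\log(1/\varepsilon)$ cycles are necessary in the worst case for small $\varepsilon$, already when $f_A=0$ (Nemirovski83a). The two directions therefore differ exponentially in their dependence on accuracy. When both submodels are tame, the asymptotic guarantee is better if the one with fewer unknown coefficients is approximated.

The choice of queries matters as well. The rule of (Nurminski82a) always queries a solution of (P). For $f_A(x)=(x-1/3)^2/2$, $f_B=0$ and initial point $0$, it performs ordinary bisection and takes order $\log(1/\varepsilon)$ cycles.

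Values are also essential. If the family $f_\theta(x)=|x-\theta|$ returns subgradients alone, then order $\log(1/\varepsilon)$ cycles are needed.

## 6. Conclusions

For a Lipschitz submodel of known tame form, linear convergence in the final stage is avoidable. In the worst case each unknown coefficient costs one bisection over scales, and all remaining work takes a bounded number of cycles. This holds for every convex submodel kept exactly in the master problem.

The argument assumes exact answers and gives no efficient construction of the test set. Its additive constant comes from repeated use of Ramsey's theorem and is far too large for computation. It remains open whether the coefficient $D$ can be attained with an additive term polynomial in the size of the submodel, and what precision the answers must have.

## References

Alon92a. N. Alon and D.J. Kleitman, "Piercing convex sets and the Hadwiger–Debrunner (p,q)-problem," *Advances in Mathematics* **96** pp. 103–112 (1992).

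Bukh17a. B. Bukh, P.-S. Loh and G. Nivasch, "Classifying unavoidable Tverberg partitions," *Journal of Computational Geometry* **8**(1) pp. 174–205 (2017).

Charisopoulos22a. V. Charisopoulos and D. Davis, "A superlinearly convergent subgradient method for sharp semismooth problems," arXiv:2201.04611 (2022).

Chase19a. H. Chase and J. Freitag, "Bounds in query learning," arXiv:1904.10122 (2019).

Dantzig61a. G.B. Dantzig and P. Wolfe, "The decomposition algorithm for linear programs," *Econometrica* **29** pp. 767–778 (1961).

Dries98a. L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press (1998).

Gebken26a. B. Gebken and M. Ulbrich, "Superlinear convergence in nonsmooth optimization via higher-order cutting-plane models," arXiv:2603.23236 (2026).

Haussler87a. D. Haussler and E. Welzl, "ε-nets and simplex range queries," *Discrete and Computational Geometry* **2** pp. 127–151 (1987).

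Kelley60a. J.E. Kelley, "The cutting-plane method for solving convex programs," *Journal of the Society for Industrial and Applied Mathematics* **8**(4) pp. 703–712 (1960).

Lemarechal82a. C. Lemaréchal and R. Mifflin, "Global and superlinear convergence of an algorithm for one-dimensional minimization of convex functions," *Mathematical Programming* **24** pp. 241–256 (1982).

Lewis19a. A.S. Lewis and C.J.S. Wylie, "A simple Newton method for local nonsmooth optimization," arXiv:1907.11742 (2019).

Littlestone88a. N. Littlestone, "Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm," *Machine Learning* **2** pp. 285–318 (1988).

Mifflin05a. R. Mifflin and C. Sagastizábal, "A VU-algorithm for convex minimization," *Mathematical Programming* **104** pp. 583–608 (2005).

Nemirovski83a. A.S. Nemirovski and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley (1983).

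Nurminski82a. E. Nurminski, "Convergence and numerical experiments with a decomposition algorithm," WP-82-8, IIASA, Laxenburg (1982).

Por18a. A. Pór, "Universality of vector sequences and universality of Tverberg partitions," arXiv preprint (2018).

Ramsey30a. F.P. Ramsey, "On a problem of formal logic," *Proceedings of the London Mathematical Society* **30** pp. 264–286 (1930).

Renegar87a. J. Renegar, "On the worst-case arithmetic complexity of approximating zeros of polynomials," *Journal of Complexity* **3** pp. 90–113 (1987).

Sontag02a. E.D. Sontag, "For differential equations with r parameters, 2r+1 experiments are enough for identification," *Journal of Nonlinear Science* **12** pp. 553–583 (2002).

Tverberg66a. H. Tverberg, "A generalization of Radon's theorem," *Journal of the London Mathematical Society* **41** pp. 123–128 (1966).

Wilkie96a. A.J. Wilkie, "Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function," *Journal of the American Mathematical Society* **9** pp. 1051–1094 (1996).
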